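# The Weakest Strict Constraint Qualification for Admissible Refinements of the Approximate KKT Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weakest strict constraint qualifications have so far been determined for one sequential optimality condition at a time. We treat a whole class at once, for problems with continuously differentiable data. The class consists of the *admissible* refinements of the Approximate Karush-Kuhn-Tucker (AKKT) condition. These impose arbitrary restrictions on the constraint values and the multipliers, and remain necessary when an abstract closed constraint set is added to the problem. We characterize the conjunction of all these conditions through penalty functions and through value functions. The associated constraint qualification holds exactly when some member of the class implies KKT for every objective function. It is strictly weaker than the strict constraint qualifications of AGP, LAGP, SAKKT, CAKKT, PAKKT, PCAKKT and AL-AKKT, and than the error bound condition. It survives the addition of redundant constraints, and it implies Abadie's condition. A single problem-independent stopping test of the class attains it if and only if there are no inequalities or there is only one constraint.

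**Key words:** Constrained optimization, Sequential optimality conditions, Strict constraint qualifications, Penalty functions, Perron's method.

## 1 Introduction

Our subject is the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $C^1$. Put $q=m+p\ge1$, $c=(h,g)$ and $D=\{0\}^m\times\mathbb R^p_-$, so that the feasible set is $\Omega=c^{-1}(D)$. For $y,\lambda\in\mathbb R^q$, feasibility and complementarity are measured by

$$\theta(y,\lambda):=\max\Big\{\max_{i\le m}|y_i|,\ \max_{i>m}\big|\min\{\lambda_i,-y_i\}\big|\Big\}.$$

An *AKKT sequence* at $x^*\in\Omega$ is a sequence $(x^k,\lambda^k)$ such that

$$x^k\to x^*,\qquad \nabla f(x^k)+\nabla c(x^k)\lambda^k\to0,\qquad \theta(c(x^k),\lambda^k)\to 0. \tag{1.2}$$

The negative parts of the inequality multipliers tend to zero, so the existence of such a sequence is the usual AKKT condition [2]. It holds at every local minimizer.

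A *strict constraint qualification* for a sequential optimality condition is a property of the constraints under which that condition implies KKT, whatever the objective. Andreani, Martínez, Ramos and Silva showed that the weakest one for AKKT is the Cone Continuity Property (CCP) [5]. In [6] they found the weakest ones for AGP [14], LAGP [2], CAKKT [7] and SAKKT [12]. Later work added PAKKT [1], and then PCAKKT and AL-AKKT [3]. The paper [3] is the closest to ours in spirit, since it identifies the strongest condition guaranteed by one algorithm, the safeguarded augmented Lagrangian method. The error bound condition also ensures KKT limit points for that method [4].

Each stronger sequential condition can only weaken the constraint qualification that is needed. We ask where this process ends. Consider every condition obtained from (1.2) by requiring $(c(x^k),\lambda^k)\in W_k$, where the sets $W_k$ are arbitrary. Call such a rule *admissible* if it yields a necessary optimality condition even in the presence of an abstract constraint $x\in X$ with $X$ closed, as in [11, 16]. We prove the following.

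1. A point satisfies all admissible rules if and only if it satisfies one condition formulated with penalty functions, which we call Universal AKKT (UAKKT). Equivalently, its approximate multipliers include the complementary subgradients of a value function (Theorem 4.3).
2. UAKKT-regularity is the weakest strict constraint qualification for UAKKT, and it holds exactly when some admissible rule implies KKT for every objective (Theorem 4.5). Hence no admissible rule can improve on it.
3. UAKKT-regularity is strictly weaker than the weakest strict constraint qualification of each condition named above, and than the error bound condition. It is preserved when redundant constraints are added (Section 5 and Theorem 6.1).
4. If $p=0$ or $q=1$, UAKKT-regularity is the error bound condition, and the quadratic penalty test attains it. For all other $m$ and $p$, it is strictly weaker than the weakest strict constraint qualification of *every* admissible stopping test, that is, of every admissible rule with decreasing sets $W_k$ (Theorems 6.2 and 6.4).

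The main step is a duality between penalty functions and value functions. It adapts Perron's method, in the form given by Ishii [13] for Hamilton–Jacobi equations.

Section 2 presents a motivating example, and Section 3 fixes the definitions. The main theorems are in Section 4. Sections 5 and 6 compare UAKKT-regularity with strict and with classical constraint qualifications, respectively. Section 7 discusses the scope of the results.

**Notation**

The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball and $\mathbb B(x,r)=x+r\mathbb B$. The columns of $\nabla c(x)$ are the gradients $\nabla c_i(x)$. We write $a^+=\max\{a,0\}$ and $y_+=(y_1,\dots,y_m,y_{m+1}^+,\dots,y_q^+)$, so that $\|y_+\|=\operatorname{dist}(y,D)$. For an index set $A$, the corresponding subvectors are $y_A$ and $c_A$. The projection onto a closed convex set $C$ is $P_C$.

## 2 Example: a redundant constraint that defeats the known conditions

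Call an AKKT sequence *quadratic* if

$$\lambda^k=\rho_k\,c(x^k)_+,\qquad \rho_k\to\infty,\qquad \rho_k\|c(x^k)_+\|^2\to0. \tag{2.1}$$

Such a sequence certifies each of the following conditions.

- SAKKT, which requires nonnegative inequality multipliers that vanish whenever $g_j(x^k)<0$.
- CAKKT, which requires $\sum_i|\lambda_i^kc_i(x^k)|\to0$.
- PAKKT and PCAKKT, which add to AKKT and CAKKT, respectively, the requirement $\lambda_i^kc_i(x^k)>0$ for the multipliers of the order of $\|(1,\lambda^k)\|$.
- AL-AKKT, by which we mean AKKT with multipliers of the safeguarded augmented Lagrangian form $\lambda^k=(\bar\lambda^k+\rho_kc(x^k))_+$, where $\{\bar\lambda^k\}$ is bounded.

It also certifies AGP. Let $C(x)$ be the set of $z$ such that $\langle\nabla h_i(x),z-x\rangle=0$ and $\min\{g_j(x),0\}+\langle\nabla g_j(x),z-x\rangle\le0$ for all $i,j$. AGP requires $P_{C(x^k)}(x^k-\nabla f(x^k))-x^k\to0$ for some $x^k\to x^*$. LAGP requires in addition that $x^k$ satisfy the affine constraints. The normal cone $N_{C(x)}(x)$ is generated by the vectors $\pm\nabla h_i(x)$ and by the $\nabla g_j(x)$ with $g_j(x)\ge0$. Since projections are nonexpansive,

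$$\|P_{C(x)}(x-\nabla f(x))-x\|\le\|\nabla f(x)+\nu\|\qquad\text{for all }\nu\in N_{C(x)}(x). \tag{2.2}$$

Taking $\nu=\nabla c(x^k)\lambda^k$ gives AGP.

**Example 2.1.** In $\mathbb R^2$, let $x^*=0$ and

$$g_1=x_2-x_1^2,\qquad g_2=x_2^5,\qquad g_3=x_2(x_2-x_1^2)^2 .$$

Then $\Omega=\{x_2\le0\}$, and the gradients at $x^*$ generate the cone $\{0\}\times\mathbb R_+$.

*The first two constraints describe $\Omega$ and satisfy CCP.* Every nonnegative combination $\omega$ of $\nabla g_1(x)$ and $\nabla g_2(x)$ has $\omega_2\ge0$ and $|\omega_1|\le2|x_1|\omega_2$. Limits of such vectors as $x\to0$ lie in $\{0\}\times\mathbb R_+$.

*With $g_3$, none of the conditions above implies KKT.* Let $f(x)=-x_1$, for which $x^*$ is not a KKT point. At $x=(t,t^2/3)$ with $t\downarrow0$,

$$g_1<0,\quad g_2=O(t^{10}),\quad \nabla g_2=O(t^8),\quad g_3=\tfrac4{27}t^6,\quad \nabla g_3=\big(\tfrac89t^5,0\big).$$

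For $\rho=243/(32t^{11})$ we obtain $\rho\nabla c(x)c(x)_+=(1,O(t^7))$ and $\rho\|c(x)_+\|^2=O(t)$. Thus a quadratic sequence exists. No constraint is affine, so LAGP coincides with AGP and holds too.

A penalty that weights $g_2$ heavily enough would exclude this point. This suggests testing a point against all penalty functions.

## 3 Definitions and basic results

For a closed set $S$, let $T_S$, $\widehat N_S$ and $N_S$ be the tangent, regular normal and limiting normal cones [17]. Let $L_\Omega(x^*)$ be the linearized cone. Its polar is

$$L_\Omega(x^*)^\circ=\{\nabla c(x^*)\lambda:\theta(c(x^*),\lambda)=0\}\subset\widehat N_\Omega(x^*),$$

and KKT means $-\nabla f(x^*)\in L_\Omega(x^*)^\circ$. Abadie's condition is $T_\Omega(x^*)=L_\Omega(x^*)$.

For a lower semicontinuous $v:\mathbb R^q\to\mathbb R$, we write $\xi\in\partial^Pv(y)$ if there is $\sigma$ such that $v(y')\ge v(y)+\langle\xi,y'-y\rangle-\frac\sigma2\|y'-y\|^2$ for all $y'$ near $y$. We use three standard facts.

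**(F1)** We have $\omega\in\widehat N_S(x)$ if and only if $x$ is a local minimizer on $S$ of a $C^1$ function $F$ with $-\nabla F(x)=\omega$ [17, Theorem 6.11].

**(F2)** Every element of $N_S(x)$ is a limit of proximal normals to $S$ at points converging to $x$ [17, Exercise 6.18].

**(F3)** If $(\xi,-s)$, with $s>0$, is a proximal normal to $\operatorname{epi}v$ at $(y,t)$, then $t=v(y)$ and $\xi/s\in\partial^Pv(y)$ [10, Chapter 1, Section 2].

The function $\theta$ is the supremum-norm distance to the graph of $N_D$. Hence it is 1-Lipschitz in each argument, and for $s>0$,

$$\|y_+\|_\infty\le\theta(y,\lambda),\qquad\theta(y,s\lambda)\le\max\{1,s\}\,\theta(y,\lambda). \tag{3.1}$$

**Definition 3.1.** Fix $m$ and $p$. A *rule* is a sequence $W=(W_k)$ of subsets of $\mathbb R^q\times\mathbb R^q$. It is a *stopping test* if $W_{k+1}\subset W_k$ for all $k$. A feasible point satisfies *$W$-AKKT* if it has an AKKT sequence with $(c(x^k),\lambda^k)\in W_k$ for all large $k$. It is *$W$-regular* if $W$-AKKT implies KKT there for every $C^1$ objective.

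Thus $W$-regularity is the weakest strict constraint qualification for $W$-AKKT. Any extra residual $\vartheta(c(x),\lambda)\ge0$ defines the stopping test $W_k=\{\vartheta\le1/k\}$. CAKKT and SAKKT arise in this way. For a stopping test, subsequences of a $W$-AKKT sequence are again $W$-AKKT sequences.

**Definition 3.2.** A rule $W$ is *admissible* if the following holds for every dimension $n$, all $C^1$ data $f,c$, and every closed $X\subset\mathbb R^n$. Whenever $x^*$ is a local minimizer of $f$ on $X\cap\Omega$, there are $x^k\in X$ and $\lambda^k$ such that $(c(x^k),\lambda^k)\in W_k$ for large $k$ and

$$x^k\to x^*,\qquad\theta(c(x^k),\lambda^k)\to0,\qquad\operatorname{dist}\big(-\nabla f(x^k)-\nabla c(x^k)\lambda^k,\ N_X(x^k)\big)\to0 .$$

The rule is *valid* if this holds for $X=\mathbb R^n$.

For $x,\omega\in\mathbb R^n$ and $\varepsilon>0$, define

$$\Gamma_\varepsilon(x,\omega):=\big\{(c(x'),\lambda):\ \|x'-x\|\le\varepsilon,\ \|\nabla c(x')\lambda-\omega\|\le\varepsilon\big\}.$$

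This set is closed, because $x'$ ranges over a compact ball. For $x\in\Omega$, let $K_W(x)$ be the set of $\omega$ such that, for each $\varepsilon>0$,

$$W_k\cap\Gamma_\varepsilon(x,\omega)\cap\{\theta\le\varepsilon\}\ne\emptyset\qquad\text{for all large }k. \tag{3.2}$$

**Proposition 3.1.** *Let $x^*\in\Omega$. Then $W$-AKKT holds at $x^*$ if and only if $-\nabla f(x^*)\in K_W(x^*)$. Consequently, $x^*$ is $W$-regular if and only if $K_W(x^*)\subset L_\Omega(x^*)^\circ$. If $W$ is valid, then $N_\Omega(x^*)\subset K_W(x^*)$.*

*Proof.* Put $\omega=-\nabla f(x^*)$. A $W$-AKKT sequence gives (3.2). Conversely, choose $k_1<k_2<\cdots$ such that (3.2) holds with $\varepsilon=1/l$ for $k\ge k_l$. For $k_l\le k<k_{l+1}$, take the point and multiplier that it provides. This is a $W$-AKKT sequence. The second assertion follows by considering linear objectives.

If $W$ is valid, (F1) gives $\widehat N_\Omega(x)\subset K_W(x)$ for all $x\in\Omega$. The graph of $K_W$ is closed, because $\Gamma_{\varepsilon/2}(x',\omega')\subset\Gamma_\varepsilon(x,\omega)$ whenever $x'$ and $\omega'$ are within $\varepsilon/2$ of $x$ and $\omega$. Passing to limits proves the last assertion. □

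## 4 The weakest strict constraint qualification associated with admissible rules

### 4.1 The Universal AKKT condition

Let $\mathcal P$ be a finite family of nonnegative $C^1$ functions on $\mathbb R^q$. Define

$$\Phi_{\mathcal P}(y):=\min\Big\{1,\min_{\varphi\in\mathcal P}\varphi(y)\Big\},\qquad G(\mathcal P):=\{(y,\nabla\varphi(y)):\varphi\in\mathcal P,\ \varphi(y)=\Phi_{\mathcal P}(y)\},$$

with $\Phi_\emptyset\equiv1$. We say that $\varphi$ is *active* at $y$ if $\varphi(y)=\Phi_{\mathcal P}(y)$.

**Definition 4.1.** For $0<\delta<1$, the family $\mathcal P$ is a *$\delta$-penalty* if

$$\Phi_{\mathcal P}<\delta\ \text{ on }D\cap\delta^{-1}\mathbb B\qquad\text{and}\qquad\theta<\delta\ \text{ on }G(\mathcal P).$$

A $\delta$-penalty is also a $\delta'$-penalty for $\delta\le\delta'<1$. Since $\theta(y,\rho y_+)=\|y_+\|_\infty$, the single function $\frac\rho2\|y_+\|^2$ is a $\delta$-penalty whenever $\rho>2/\delta^2$.

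**Definition 4.2.** For $x^*\in\Omega$, let $K_U(x^*)$ be the set of $\omega$ with the following property: for each $\varepsilon>0$ there is $\delta\in(0,1)$ such that $G(\mathcal P)$ meets $\Gamma_\varepsilon(x^*,\omega)$ for every $\delta$-penalty $\mathcal P$. We say that *UAKKT* holds at $x^*$ if $-\nabla f(x^*)\in K_U(x^*)$. We say that $x^*$ is *UAKKT-regular* if

$$K_U(x^*)\subset L_\Omega(x^*)^\circ .$$

By Proposition 3.1, UAKKT has a sequential form. For every sequence of $\delta_k$-penalties $\mathcal P_k$ with $\delta_k\to0$, there must be an AKKT sequence with $(c(x^k),\lambda^k)\in G(\mathcal P_k)$ for large $k$. The classical penalty argument [15] shows that local minimizers have this property.

**Lemma 4.1.** *If the $\mathcal P_k$ are $\delta_k$-penalties and $\delta_k\to0$, then the rule $W_k=G(\mathcal P_k)$ is admissible. The sequences in Definition 3.2 can be chosen with $\Phi_{\mathcal P_k}(c(x^k))\to0$.*

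*Proof.* Write $\Phi_k=\Phi_{\mathcal P_k}$. Take $r>0$ such that $x^*$ minimizes $f$ on $X\cap\Omega\cap\mathbb B(x^*,r)$ and $f\ge f(x^*)-\frac12$ on $\mathbb B(x^*,r)$. Let $x^k$ minimize $f(x)+\|x-x^*\|^2+\Phi_k(c(x))$ on $X\cap\mathbb B(x^*,r)$. For large $k$,

$$f(x^k)+\|x^k-x^*\|^2+\Phi_k(c(x^k))\le f(x^*)+\delta_k. \tag{4.1}$$

So $\Phi_k(c(x^k))<1$ for large $k$, and some $\varphi_k\in\mathcal P_k$ is active at $c(x^k)$. Put $\lambda^k=\nabla\varphi_k(c(x^k))$. Then $(c(x^k),\lambda^k)\in G(\mathcal P_k)$ and $\theta(c(x^k),\lambda^k)<\delta_k$.

By (3.1), all cluster points of $\{x^k\}$ are feasible. Hence (4.1) forces $x^k\to x^*$ and $\Phi_k(c(x^k))\to0$. Since $\varphi_k\ge\Phi_k$, with equality at $c(x^k)$, the point $x^k$ is still a minimizer when $\varphi_k$ replaces $\Phi_k$. For large $k$, (F1) gives

$$-\nabla f(x^k)-2(x^k-x^*)-\nabla c(x^k)\lambda^k\in\widehat N_X(x^k).\qquad\square$$

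Apply the lemma to $\frac k2\|y_+\|^2$ and pass to a subsequence. This shows that the *quadratic test*

$$Q_k:=\{(y,\rho y_+):\ \rho\ge k,\ \rho\|y_+\|^2\le1/k\}$$

is admissible. The condition $Q$-AKKT says that a quadratic sequence exists.

### 4.2 The lower envelope of penalty functions

The next lemma follows the envelope-and-bump scheme of Perron's method [13].

**Lemma 4.2.** *Let $O\subset\mathbb R^q\times\mathbb R^q$ be open. Let $\mathcal F$ be the collection of finite families $\mathcal P$ of functions $a+\frac\rho2\|y-z\|^2$, with $a\ge0$, $\rho>0$ and $z\in\mathbb R^q$, such that $G(\mathcal P)\subset O$. Put $\Psi=\inf_{\mathcal P\in\mathcal F}\Phi_{\mathcal P}$. Then $\Psi:\mathbb R^q\to[0,1]$ is upper semicontinuous, and the following hold.*

1. *If $E$ is compact, $\psi$ is continuous and $\Psi<\psi$ on $E$, then $\Phi_{\mathcal P}<\psi$ on $E$ for some $\mathcal P\in\mathcal F$.*
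2. *If $\Psi(y_0)>0$ and $-\lambda\in\partial^P(-\Psi)(y_0)$, then $(y_0,\lambda)\notin O$.*

*Proof.* The empty family belongs to $\mathcal F$. Thus $\Psi$ is an infimum of continuous functions with values in $[0,1]$. A function that is active in $\mathcal P\cup\mathcal P'$ is also active in any subfamily containing it. Therefore $\mathcal F$ is closed under finite unions.

For part 1, the open sets $\{\Phi_{\mathcal P}<\psi\}$ with $\mathcal P\in\mathcal F$ cover $E$. Take the union of the families in a finite subcover.

For part 2, suppose that $(y_0,\lambda)\in O$. Since $\Psi$ is bounded, the proximal inequality holds globally for some $\sigma>0$:

$$\Psi(y)\le\Psi(y_0)+\langle\lambda,y-y_0\rangle+\tfrac\sigma2\|y-y_0\|^2\qquad\text{for all }y.$$

Choose $\rho\ge\sigma+2$ with $\|\lambda\|^2/(2\rho)<\Psi(y_0)$. Choose $r>0$ such that $(y,\lambda+\rho(y-y_0))\in O$ whenever $\|y-y_0\|\le r$. Finally, choose $\tau$ with $0<\tau<\min\{r^2,\ \Psi(y_0)-\|\lambda\|^2/(2\rho)\}$, and set

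$$\psi(y):=\Psi(y_0)-\tau+\langle\lambda,y-y_0\rangle+\tfrac\rho2\|y-y_0\|^2 .$$

This quadratic has a positive minimum, so it has the form allowed in $\mathcal F$. On the compact set $E=\{y:\psi(y)\le1,\ \|y-y_0\|\ge r\}$ we have $\psi-\Psi\ge r^2-\tau>0$. By part 1, some $\mathcal P\in\mathcal F$ satisfies $\Phi_{\mathcal P}<\psi$ on $E$.

In the family $\mathcal P\cup\{\psi\}$, the function $\psi$ can therefore be active only where $\|y-y_0\|<r$. At such points $(y,\nabla\psi(y))\in O$. Hence $\mathcal P\cup\{\psi\}\in\mathcal F$, and $\Psi(y_0)\le\psi(y_0)=\Psi(y_0)-\tau$. This is a contradiction. □

### 4.3 The strongest condition and its constraint qualification

**Definition 4.3.** A set $\Gamma\subset\mathbb R^q\times\mathbb R^q$ *carries a value function* if there are a lower semicontinuous $v:\mathbb R^q\to\mathbb R$, a minimizer $\bar y$ of $v$ on $D$, and $\eta>0$ such that

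$$-\lambda\in\partial^Pv(y),\quad v(y)<v(\bar y)+\eta,\quad\theta(y,\lambda)<\eta\qquad\Longrightarrow\qquad(y,\lambda)\in\Gamma. \tag{4.2}$$

Here $v(y)$ plays the role of an optimal value under the constraint $c(x)=y$. Property (4.2) says that its nearly complementary shadow prices occur in $\Gamma$.

**Theorem 4.3.** *Let $x^*\in\Omega$ and $\omega=-\nabla f(x^*)$. The following are equivalent.*

*(a) UAKKT holds at $x^*$.*

*(b) For every $\varepsilon>0$, the set $\Gamma_\varepsilon(x^*,\omega)$ carries a value function.*

*(c) $W$-AKKT holds at $x^*$ for every admissible rule $W$.*

*(d) $W$-AKKT holds at $x^*$ for every admissible stopping test $W$.*

*Proof.* Write $\Gamma_\varepsilon=\Gamma_\varepsilon(x^*,\omega)$. Given $\varepsilon$, let $M\ge1$ bound $\|\nabla c\|$ on $\mathbb B(x^*,\varepsilon)$.

*(a) implies (b).* Take $\delta$ such that $G(\mathcal P)$ meets $\Gamma_{\varepsilon/2}$ for every $\delta$-penalty $\mathcal P$. Apply Lemma 4.2 to the open set

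$$O=\{\theta<\delta\}\setminus\Gamma_{\varepsilon/2}.$$

If $\Psi<\delta$ on $D\cap\delta^{-1}\mathbb B$, part 1 would give a $\delta$-penalty $\mathcal P$ with $G(\mathcal P)\cap\Gamma_{\varepsilon/2}=\emptyset$. Hence $\Psi(y_0)\ge\delta$ for some $y_0\in D$. Define

$$\kappa=\min\Big\{\frac\delta2,\frac{\varepsilon}{2M}\Big\},\qquad b(y)=\kappa\Big(\sqrt{1+\|y-y_0\|^2}-1\Big),\qquad v=b-\Psi,\qquad\eta=\frac\delta2 .$$

The function $v$ is lower semicontinuous and coercive. It has a minimizer $\bar y$ on $D$, and $v(\bar y)\le v(y_0)\le-\delta$.

Let $(y,\lambda)$ satisfy the premise of (4.2), and put $\lambda'=\lambda+\nabla b(y)$. Since $v(y)<0$ and $b\ge0$, we have $\Psi(y)>0$. Since $b$ is $C^2$, we have $-\lambda'\in\partial^P(-\Psi)(y)$. Part 2 of the lemma gives $(y,\lambda')\notin O$.

On the other hand, $\|\nabla b\|\le\kappa$, so $\theta(y,\lambda')<\eta+\kappa\le\delta$. It follows that $(y,\lambda')\in\Gamma_{\varepsilon/2}$. As $M\kappa\le\varepsilon/2$, we conclude that $(y,\lambda)\in\Gamma_\varepsilon$.

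*(b) implies (c).* Fix an admissible rule $W$ and $\varepsilon>0$. Take $v,\bar y,\eta$ from (4.2) for $\Gamma_\varepsilon$. The point $(\bar y,v(\bar y))$ solves

$$\text{Minimize } t\ \text{ subject to }\ y\in D,\quad(y,t)\in X:=\operatorname{epi}v .$$

The objective and the constraint map $(y,t)\mapsto y$ are linear, and $X$ is closed. Admissibility provides points $(y^k,t_k)\to(\bar y,v(\bar y))$ in $X$, multipliers $\lambda^k$, and normals $-(\zeta^k,s_k)\in N_X(y^k,t_k)$, such that $(y^k,\lambda^k)\in W_k$ for large $k$ and

$$\theta(y^k,\lambda^k)\to0,\qquad\zeta^k-\lambda^k\to0,\qquad s_k\to1 .$$

Put $\hat\lambda^k=\zeta^k/s_k$. By (3.1) and the Lipschitz property, $\theta(y^k,\hat\lambda^k)\to0$.

Fix $k$ so large that $s_k>0$, $t_k<v(\bar y)+\eta$ and $\theta(y^k,\hat\lambda^k)<\eta$. By (F2) and (F3), the pair $(y^k,\hat\lambda^k)$ is a limit of pairs satisfying the premise of (4.2). Since $\Gamma_\varepsilon$ is closed, it contains $(y^k,\hat\lambda^k)$. So there is $x^k\in\mathbb B(x^*,\varepsilon)$ with $c(x^k)=y^k$ and $\|\nabla c(x^k)\hat\lambda^k-\omega\|\le\varepsilon$. Then

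$$\|\nabla c(x^k)\lambda^k-\omega\|\le s_k\varepsilon+|s_k-1|\,\|\omega\|+M\|\lambda^k-\zeta^k\|,$$

and the right-hand side is at most $2\varepsilon$ for large $k$. Thus (3.2) holds with $2\varepsilon$ in place of $\varepsilon$. Since $\varepsilon$ is arbitrary, $\omega\in K_W(x^*)$.

*(c) implies (d).* Stopping tests are rules.

*(d) implies (a).* If (a) fails, there are $\varepsilon>0$ and $\frac1{l+1}$-penalties $\mathcal P_l$ such that no $G(\mathcal P_l)$ meets $\Gamma_\varepsilon$. The stopping test $W_k=\bigcup_{l\ge k}G(\mathcal P_l)$ is admissible by Lemma 4.1, and it violates (3.2). □

The first implication used only families of convex quadratics. Thus UAKKT is unchanged if Definition 4.2 is restricted to such families.

For fixed constraints, the conjunction in Theorem 4.3 reduces to a single rule.

**Proposition 4.4.** *For every $C^1$ map $c$ there is an admissible rule $W$, of the form $W_k=G(\mathcal P_k)$, such that $K_W(x)=K_U(x)$ for all $x\in\Omega$.*

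*Proof.* Call a triple $(\hat x,\hat\omega,\varepsilon)$ with rational entries and $\varepsilon>0$ *removable* if, for every $\delta$, some $\delta$-penalty $\mathcal P$ has $G(\mathcal P)\cap\Gamma_\varepsilon(\hat x,\hat\omega)=\emptyset$. List the removable triples so that each occurs infinitely often. Let $\mathcal P_k$ be a $\frac1{k+1}$-penalty of this kind for the $k$th triple. If no triple is removable, choose the $\frac1{k+1}$-penalties arbitrarily. The rule is admissible by Lemma 4.1, so $K_U(x)\subset K_W(x)$ by Theorem 4.3.

Let $\omega\notin K_U(x)$, and let $\varepsilon_0$ be a value for which the property in Definition 4.2 fails. Choose a rational triple with $0<\varepsilon\le\varepsilon_0/2$, $\|\hat x-x\|\le\varepsilon/2$ and $\|\hat\omega-\omega\|\le\varepsilon/2$. Then

$$\Gamma_{\varepsilon/2}(x,\omega)\subset\Gamma_\varepsilon(\hat x,\hat\omega)\subset\Gamma_{\varepsilon_0}(x,\omega).$$

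The second inclusion shows that the triple is removable. By the first, infinitely many $W_k$ miss $\Gamma_{\varepsilon/2}(x,\omega)$. Hence $\omega\notin K_W(x)$. □

**Theorem 4.5.** *Every local minimizer of (1.1) satisfies UAKKT. For $x^*\in\Omega$, the following are equivalent.*

*(a) $x^*$ is UAKKT-regular.*

*(b) UAKKT implies KKT at $x^*$ for every $C^1$ objective.*

*(c) $x^*$ is $W$-regular for at least one admissible rule $W$.*

*Thus UAKKT-regularity is the weakest of all strict constraint qualifications associated with admissible rules.*

*Proof.* Local minimizers satisfy every admissible rule, so they satisfy UAKKT by Theorem 4.3. Linear objectives show that (a) and (b) are equivalent. By Theorem 4.3, $K_U(x^*)\subset K_W(x^*)$ for every admissible $W$, so (c) implies (a). Proposition 4.4 gives the converse. □

## 5 Relations with the known strict constraint qualifications

LAGP treats affine constraints separately, and a rule cannot recognize them. The next lemma covers LAGP, and it also handles redundant constraints.

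**Lemma 5.1.** *Let $\omega\in K_U(x^*)$ and $\varepsilon>0$. Split the constraint indices into a nonempty set $A$ and its complement $B$. There are $\rho>0$ and $\delta_0\in(0,1)$ such that every $\delta_0$-penalty $\mathcal P$ for the subsystem $c_A$ admits $x\in\mathbb B(x^*,\varepsilon)$ and $\lambda_A$ with*

$$(c_A(x),\lambda_A)\in G(\mathcal P),\qquad\|\nabla c_A(x)\lambda_A+\rho\nabla c_B(x)c_B(x)_+-\omega\|\le\varepsilon. \tag{5.1}$$

*Proof.* Take $\delta_0$ from Definition 4.2 and $\rho>2/\delta_0^2$. Consider the functions $\varphi(y_A)+\frac\rho2\|(y_B)_+\|^2$ with $\varphi\in\mathcal P$. Their second term vanishes on $D$. If one of them is active at $y$, then $\varphi$ is active at $y_A$ and $\frac\rho2\|(y_B)_+\|^2\le1$. They therefore form a $\delta_0$-penalty for $c$, and Definition 4.2 gives (5.1). □

**Theorem 5.2.** *Suppose that a subsystem $c_A$ describes the same feasible set as $c$ near $x^*$. If $x^*$ is UAKKT-regular for $c_A$, then it is UAKKT-regular for $c$.*

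*Proof.* Let $\omega\in K_U(x^*)$. Take $\varepsilon$ so small that the two feasible sets agree on $\mathbb B(x^*,\varepsilon)$, and take $\rho,\delta_0$ from Lemma 5.1. By compactness, there is $\delta\le\delta_0$ such that

$$x\in\mathbb B(x^*,\varepsilon),\quad\|c_A(x)_+\|_\infty<\delta\qquad\Longrightarrow\qquad\rho\|\nabla c_B(x)c_B(x)_+\|\le\varepsilon .$$

By (3.1) and (5.1), for every $\delta$-penalty $\mathcal P$ of the subsystem, $G(\mathcal P)$ meets the set $\Gamma_{2\varepsilon}(x^*,\omega)$ formed with $c_A$. So $\omega$ belongs to the set $K_U(x^*)$ of the subsystem. By regularity, $\omega=\nabla c_A(x^*)\lambda_A$ with $\theta(c_A(x^*),\lambda_A)=0$. Hence $\omega\in L_\Omega(x^*)^\circ$. □

**Theorem 5.3.** *UAKKT implies AKKT, AGP, LAGP, SAKKT, CAKKT, PAKKT, PCAKKT and AL-AKKT. The weakest strict constraint qualification of each of these conditions implies UAKKT-regularity. There is a UAKKT-regular point of a polynomial system at which all of those qualifications fail.*

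*Proof.* By Theorem 4.3, UAKKT implies $Q$-AKKT. By Section 2, this gives all the conditions except LAGP in the presence of affine constraints.

For that case, let $A$ index the affine constraints and put $\omega=-\nabla f(x^*)$. Fix $\varepsilon>0$. Apply Lemma 5.1 with $\mathcal P=\{\frac l2\|(y_A)_+\|^2\}$ and let $l\to\infty$. We obtain $x^l\in\mathbb B(x^*,\varepsilon)$ and $\lambda_A^l=l\,c_A(x^l)_+$ satisfying (5.1), with $\rho$ fixed and $c_A(x^l)_+\to0$.

Along a subsequence, $x^l$ converges to a point $\hat x$ that satisfies the affine constraints. For large $l$, an affine inequality with a positive multiplier is active at $\hat x$. Since the gradients of $c_A$ are constant, $\nabla c_A\lambda_A^l\in N_{C(\hat x)}(\hat x)$. This closed convex cone also contains $\rho\nabla c_B(\hat x)c_B(\hat x)_+$. Taking limits in (5.1), we find $\nu\in N_{C(\hat x)}(\hat x)$ with $\|\nu-\omega\|\le\varepsilon$. Letting $\varepsilon\to0$ and using (2.2) proves LAGP.

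The implications between the constraint qualifications now follow from Theorem 4.5. In Example 2.1, the subsystem $(g_1,g_2)$ satisfies CCP, so it is UAKKT-regular. By Theorem 5.2, so is the full system. All eight conditions hold there at a point that is not KKT. □

## 6 Relations with other constraint qualifications

### 6.1 The error bound and Abadie's condition

The *error bound condition* holds at $x^*\in\Omega$ if there is $\kappa>0$ such that $\operatorname{dist}(x,\Omega)\le\kappa\|c(x)_+\|$ for all $x$ near $x^*$.

**Theorem 6.1.** *At a feasible point $x^*$,*

$$\text{error bound}\ \Rightarrow\ Q\text{-regular}\ \Rightarrow\ \text{UAKKT-regular}\ \Rightarrow\ N_\Omega(x^*)=L_\Omega(x^*)^\circ\ \Rightarrow\ \text{Abadie}.$$

*The second implication cannot be reversed.*

The first implication is a form of the multiplier bound of [4]; we include a proof for $C^1$ data. The passage from normal cones to Abadie's condition is the one used in [6].

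*Proof.* Assume the error bound, and take a quadratic sequence. If $x^k\in\Omega$, then $\lambda^k=0$. Otherwise, let $\bar x^k$ be a nearest feasible point and put $d_k=\|x^k-\bar x^k\|$. We have $\langle\lambda^k,c(\bar x^k)\rangle\le0$ and $\langle\lambda^k,c(x^k)\rangle=\|\lambda^k\|\,\|c(x^k)_+\|$. Hence, for large $k$,

$$\|\lambda^k\|\,\frac{d_k}\kappa\le\langle\lambda^k,c(x^k)-c(\bar x^k)\rangle\le\|\nabla c(x^k)\lambda^k\|\,d_k+\|\lambda^k\|\,o(d_k).$$

So $\{\lambda^k\}$ is bounded, and any of its cluster points is a KKT multiplier.

The second implication follows from Theorem 4.5. Its converse fails in Example 2.1.

Proposition 3.1 and Theorem 4.3 give $L_\Omega(x^*)^\circ\subset N_\Omega(x^*)\subset K_U(x^*)$, which proves the third implication.

Finally, if $N_\Omega(x^*)=L_\Omega(x^*)^\circ$, then $L_\Omega(x^*)=N_\Omega(x^*)^\circ\subset T_\Omega(x^*)$ by [17, Theorems 6.26 and 6.28]. The opposite inclusion always holds. □

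Under quasinormality, PAKKT implies KKT [1]. Thus quasinormality also implies UAKKT-regularity, and Example 2.1 shows that the converse is false.

### 6.2 What a single stopping test can achieve

The rule of Proposition 4.4 depends on $c$. We now determine when one stopping test serves for all constraint systems. The results of this subsection cover all valid rules, admissible or not.

**Theorem 6.2.** *Suppose that $p=0$ or $q=1$. At a feasible point $x^*$, the following are equivalent: the error bound condition; $Q$-regularity; UAKKT-regularity; $W$-regularity for some valid rule $W$; and $N_\Omega(x^*)=L_\Omega(x^*)^\circ$.*

*Proof.* By Theorem 6.1 and Proposition 3.1, it suffices to derive the error bound from the last property. The argument is a standard one; see [8] for the geometry of equations satisfying an error bound.

Suppose that $x^k\to x^*$ are infeasible and $\|c(x^k)_+\|=o(d_k)$, where $d_k=\|x^k-\bar x^k\|$ and $\bar x^k$ is a nearest feasible point. Along a subsequence, $(x^k-\bar x^k)/d_k$ converges to a unit vector $\omega\in N_\Omega(x^*)$.

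Each $\bar x^k$ is a boundary point of $\Omega$. Since $p=0$ or $q=1$, we have $c(\bar x^k)=0$ and $c(x^k)=c(x^k)_+$. So $c(x^k)-c(\bar x^k)=o(d_k)$, which gives $\nabla c(x^*)^T\omega=0$. But $L_\Omega(x^*)^\circ$ lies in the range of $\nabla c(x^*)$. Therefore $\omega\notin L_\Omega(x^*)^\circ$. □

In the remaining cases, $p\ge1$ and $q\ge2$. Renumber the constraints so that $c_1$ is an inequality. The constraint $c_2$ may be of either type.

**Lemma 6.3.** *Let $p\ge1$ and $q\ge2$, and let $W$ be valid. There are $t_k>0$, $w_k$ and $\lambda^k$ such that, with $y^k=(t_k-w_k^2,\,t_k^3,\,0,\dots,0)$, we have $(y^k,\lambda^k)\in W_k$ for large $k$ and*

$$(t_k,w_k)\to0,\qquad\theta(y^k,\lambda^k)\to0,\qquad\lambda_1^k\to0,\qquad3t_k^2\lambda_2^k\to1 .$$

*Proof.* Consider minimizing $-t$ over $(t,w)\in\mathbb R^2$, with $c_1=t-w^2$, $c_2=(t^+)^3$, and all other constraints identically zero. Each point $(0,1/l)$ is a minimizer, so it has a $W$-AKKT sequence. Since $c_1$ is inactive at that point, $\lambda_1^k\to0$ along the sequence. Stationarity in $t$ then gives $3(t_k^+)^2\lambda_2^k\to1$, so $t_k>0$ for large $k$.

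Choose $k_1<k_2<\cdots$ such that, for $k\ge k_l$, the $l$th sequence obeys $W_k$, has $t_k>0$, and is within $1/l$ of all these limits. Use the $l$th sequence for $k_l\le k<k_{l+1}$. □

**Theorem 6.4.** *Let $p\ge1$ and $q\ge2$. For every valid stopping test $W$, there is a $C^1$ constraint system in $\mathbb R^3$ for which the origin is UAKKT-regular but not $W$-regular.*

*Proof.* Take the sequences of Lemma 6.3. Since $W$ is a stopping test, we may pass to a subsequence with $t_{k+1}\le t_k/16$. Let $\chi\in C^\infty(\mathbb R^2)$ be supported in $\frac14\mathbb B$, with $|\chi|\le\frac14$, $\chi(0)=0$ and $\nabla\chi(0)=(1,0)$. Define

$$b(x_1,x_2)=\sum_kt_k\,\chi\Big(\frac{x_1}{t_k},\frac{x_2}{t_k}-1\Big),\qquad c_1=x_2-x_3^2,\qquad c_2=\big((x_2+b)^+\big)^3,$$

and let the other constraints be identically zero.

The supports $S_k$ of the summands are disjoint. On $S_k$ we have $t_k/2\le x_2+b\le3t_k/2$. Away from $x_1=x_2=0$, the function $b$ is smooth with bounded gradient, and $|b|\le|x_2|/3$ everywhere. Hence $c_2$ is $C^1$ and $\nabla c_2(0)=0$. Moreover, $\Omega=\{x_2\le0\}$ and $L_\Omega(0)^\circ=\mathbb R_+(0,1,0)$.

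*The origin is not $W$-regular.* At $x^k=(0,t_k,w_k)$ we have $c(x^k)=y^k$ and $\nabla c_2(x^k)=3t_k^2(1,1,0)$. Thus $\nabla c(x^k)\lambda^k\to(1,1,0)$. This vector belongs to $K_W(0)$ but not to $L_\Omega(0)^\circ$.

*The origin is UAKKT-regular.* Put $I_k=[(t_k/8)^3,(t_k/4)^3]$. If $c_2(x)\in I_k$, then $x_2>0$ and $(x_1,x_2)$ lies in no $S_j$. Hence $\nabla c_2(x)=(0,3x_2^2,0)$ at such points.

Let $\psi_k$ be a nondecreasing $C^1$ function equal to $0$ to the left of $I_k$ and to $2$ to its right. Set

$$\varphi_k(y)=\psi_k\big(|(y_+)_2|\big)+\frac k2\sum_{i\ne2}(y_+)_i^2 .$$

This $C^1$ function vanishes on $D$. Wherever $\varphi_k(y)\le1$,

$$\theta(y,\nabla\varphi_k(y))=\|y_+\|_\infty\le\max\{\sqrt{2/k},\,t_k^3\}.$$

So, for each $\delta$, the family $\{\varphi_k\}$ is a $\delta$-penalty when $k$ is large.

For $\lambda=\nabla\varphi_k(c(x))$, we have $\lambda_1,\lambda_2\ge0$, and $\lambda_2=0$ unless $c_2(x)\in I_k$. Therefore $\nabla c(x)\lambda$ is a nonnegative combination of $(0,1,-2x_3)$ and $(0,1,0)$. Every limit of such vectors as $x\to0$ lies in $\mathbb R_+(0,1,0)$. This proves $K_U(0)\subset L_\Omega(0)^\circ$. □

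The last example shows that the third implication of Theorem 6.1 is strict. In particular, Abadie's condition is not a strict constraint qualification for any valid rule with two inequalities.

**Example 6.1.** In $\mathbb R^3$, let

$$g_1=x_2-x_3^2,\qquad g_2=\tfrac12x_2(x_1^2+x_2^2).$$

Then $\Omega=\{x_2\le0\}$ and $N_\Omega(0)=L_\Omega(0)^\circ=\mathbb R_+(0,1,0)$.

Let $W$ be any valid rule for $m=0$ and $p=2$, and take the sequences of Lemma 6.3. At $x^k=(t_k,t_k,w_k)$ we have $c(x^k)=y^k$ and $\nabla g_2(x^k)=t_k^2(1,2,0)$. Hence $\nabla c(x^k)\lambda^k\to(\frac13,\frac23,0)\notin L_\Omega(0)^\circ$, and the origin is not $W$-regular. Since $W$ is arbitrary, Theorem 4.5 shows that it is not UAKKT-regular either.

## 7 Final remarks

Theorem 4.5 ends the search for weaker strict constraint qualifications among admissible rules. Theorem 4.3 explains why penalization is enough to generate their combined strength: a point rejected by any admissible rule is also rejected by a sequence of minima of finitely many convex quadratics.

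The results have three limitations. First, UAKKT quantifies over all penalties, and the rule of Proposition 4.4 is not constructive. We do not propose an algorithm whose accumulation points all satisfy UAKKT. By Theorem 6.4, no single stopping test of our type expresses it when $p\ge1$ and $q\ge2$.

Second, the abstract set in Definition 3.2 is needed in our proof that (b) implies (c) in Theorem 4.3. For $p\ge1$ and $q\ge2$, we do not know whether Theorem 4.5 extends to all valid rules. Theorem 6.2 settles this question in the other cases.

Third, conditions that use second derivatives, or that refer to the limit point as the directional conditions of [9] do, lie outside the class studied here.

Lemma 4.2 does not involve the set $D$. This makes conic and complementarity constraints natural subjects for further work.
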